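\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Square-Root Bounds for Laplacian Eigenvalues under Simplex Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian eigenvalues describe the shape of a filtered complex, and they move whenever a simplex is inserted. Anh, Dik and Anh stated that inserting a simplex $\sigma$ moves each eigenvalue by at most $2\|\partial\sigma\|_2$. Their argument supports only Weyl's bound $\|\partial\sigma\|_2^2$, and for general complexes nothing better holds. We ask on which complexes the square-root bound is nevertheless true. We prove it, for every eigenvalue present before the insertion, whenever the dual graph is triangle-free. This covers all subcomplexes of flag manifolds in the top degree. We then show that the worst drift on this class is $\sqrt2\,\|\partial\sigma\|_2+O(1)$. We also determine, up to absolute constants, the worst drift caused by $t$ insertions within the class. It is $O(\sqrt{\log(t+1)}\,\|\partial\sigma\|_2)$, and it remains $O(\|\partial\sigma\|_2)$ when $t$ is polynomial in the dimension.
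\end{abstract}

\section{Introduction}\label{sec:intro}

Topological data analysis represents a data set by a growing family of simplicial complexes. Laplacians attach a spectrum to each stage of this growth. Their kernels record homology, and their positive eigenvalues record how the simplices are joined \cite{WNW,MWW}. These eigenvalues are used as features, so one wants to know how far they can move when the complex is updated.

Several qualitative answers are available. Horak and Jost proved interlacing inequalities \cite{HJ}, and Knill proved monotonicity under inclusion \cite{Knill}. M\'emoli, Wan and Wang established monotonicity and interleaving stability for persistent eigenvalues \cite{MWW}. Kirchner and Vittorietti compared persistent Laplacians at neighboring steps of a filtration \cite{KV}. Botnan and Dong obtained Cheeger-type inequalities, in particular for non-branching complexes \cite{BD1,BD2}.

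Anh, Dik and Anh \cite{ADA} proposed a quantitative answer: inserting a $(k+1)$-simplex $\sigma$ moves every eigenvalue of the $k$-th up-Laplacian by at most $2\|\partial\sigma\|_2=2\sqrt{k+2}$. Weyl's inequality gives $\|\partial\sigma\|_2^2=k+2$. The difference is substantial in high dimension. The spectrum of a non-branching complex lies in $[0,2(k+2)]$, so Weyl's inequality lets an eigenvalue cross half of that range, whereas the proposed bound confines it to a vanishing fraction. However, Lemma~3.5 of \cite{ADA} takes the square root of only one side of an inequality, and the proposed bound is false for every $k\ge3$ (Example~\ref{ex:simplex}).

This leaves a question that, to our knowledge, has not been considered: \emph{on which complexes is the square-root bound true, and what is its best constant there?}

Call a complex \emph{thin} if no three of its $(k+1)$-simplices are pairwise adjacent. We show that, for a thin complex $K$ and $K'=K\cup\{\sigma\}$, each eigenvalue of $K$ satisfies
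\[
 |\lambda_j^{K'}-\lambda_j^K|\le\min\bigl\{2\|\partial\sigma\|_2,\ \sqrt2\,\|\partial\sigma\|_2+C\bigr\}
\]
with an absolute constant $C$. The update still has norm $k+2$, so the gain comes from the structure of the complex.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A sharp bound for one insertion.} The inequality of \cite{ADA} holds for the existing eigenvalues of a thin complex. We determine the worst drift up to an additive constant.
\item \textbf{The range of the square-root law.} The order $\sqrt{k}$ persists when the cliques of the dual graph have bounded size. There are two kinds of clique, and the law fails if either kind is unrestricted.
\item \textbf{The exact order for batches.} We find the worst drift under $t$ insertions in a thin complex, up to constants independent of $k$ and $t$. It grows at most like $\sqrt{\log (t+1)}$, in place of the linear accumulation suggested in \cite{ADA}.
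\end{enumerate}

Two of our tools have close precedents. The gap estimate in Lemma~\ref{lem:gap} uses the commutator method of Payne, P\'olya and Weinberger \cite{PPW}. Hua, Lin and Su \cite{HLS} carried that method to subsets of $\mathbb Z^n$, following a question of Chung and Oden \cite{CO}. We replace coordinate functions by vertex indicators, as in Garland's localization \cite{Garland}. The entropy estimate in Lemma~\ref{lem:entropy} is modeled on Samorodnitsky's work \cite{Sam} on the Faber--Krahn problem of Friedman and Tillich \cite{FT}. That problem concerns the largest eigenvalue of a subgraph of the cube, and Hamming balls are its asymptotic extremizers \cite{Sam,BLL}. Our batch theorem shows that, up to constants, the same balls govern the movement of every eigenvalue of a thin complex of any size.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states and proves the bounds and discusses their scope. Section~\ref{sec:concl} lists what remains open.

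\section{Problem Setup}\label{sec:setup}

We first describe the complexes, then their spectra, and then the effect of an insertion.

\subsection{Complexes, filtrations, and dual graphs}

Fix $k\ge0$ and put $p=k+2$. All complexes are finite and unweighted. We call the $(k+1)$-simplices \emph{cells}. A cell $\sigma$ has $p$ vertices, and $\|\partial\sigma\|_2=\sqrt p$.

\begin{definition}[Dual graph]
Two cells $\rho,\rho'$ are \emph{adjacent} if they share $p-1$ vertices. The resulting graph on the cells is the \emph{dual graph}. The \emph{label} of the edge $\rho\rho'$ is the two-element set $\rho\triangle\rho'$.
\end{definition}

From now on, ``edge'' and ``degree'' refer to the dual graph, and ``vertex'' refers to the complex.

\begin{definition}[Thin complex]
A complex is \emph{thin} if its dual graph has no triangle. For integers $a,b\ge2$, it has \emph{type $(a,b)$} if every $k$-simplex lies in at most $a$ cells and every set of $p+1$ vertices contains at most $b$ cells.
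\end{definition}

Two distinct neighbors $\rho-v+w$ and $\rho-v'+w'$ of a cell $\rho$ are adjacent exactly when $v=v'$ or $w=w'$. Hence thinness is equivalent to type $(2,2)$, and also to the following property:
\begin{equation}\label{eq:thin}
\text{the labels of the edges at any one cell are pairwise disjoint.}
\end{equation}
Each such label contains a vertex of the cell, so all degrees in a thin complex are at most $p$.

Every flag triangulation of a $(k+1)$-manifold is thin. Indeed, three cells inside a set of $p+1$ vertices cover all its pairs, which would force a simplex of dimension $k+2$. Examples are barycentric subdivisions of triangulated $(k+1)$-manifolds and Freudenthal triangulations of grids in $\mathbb R^{k+1}$.

Thinness passes to subcomplexes. If a filtration $\{K(r)\}_{r\ge0}$ ends in a thin complex, our bounds therefore apply at every scale. We fix a scale and omit $r$.

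\subsection{Boundaries and the Laplacian}

We use real chains, with the oriented simplices as an orthonormal basis, and write $\partial=\partial_{k+1}$.

\begin{definition}[Up-Laplacian]
The operator $\Delta_k^K$ is the restriction of $\partial\partial^*$ to $U_k=\operatorname{im}\partial$.
\end{definition}

This is the operator called the up-persistent Laplacian in \cite{ADA}. It is the positive part of the persistent up-Laplacian of \cite{WNW,MWW} when the two scales of the latter agree.

Suppose $K$ has $n$ cells. Let $\lambda_1^K\ge\dots\ge\lambda_n^K\ge0$ be the eigenvalues of $\partial^*\partial$. The first $\dim U_k$ of them form the spectrum of $\Delta_k^K$, and the others vanish. We have
\[
 \partial^*\partial=pI+A,
\]
where $A$ is a \emph{signing} of the dual graph: a symmetric matrix with entries $\pm1$ on edges and $0$ elsewhere. Its eigenvalues are $\mu_j=\lambda_j^K-p$.

\subsection{Simplex insertion and bordered structure}

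Let $K'\supseteq K$ have $t$ more cells than $K$. Simplices of other dimensions do not affect the eigenvalues above. We write $A'$ and $\mu'_j$ for the matrix and eigenvalues of $K'$. Since $A$ is a principal submatrix of $A'$, Cauchy interlacing \cite{HornJ} gives
\begin{equation}\label{eq:interlace}
 \mu'_j\ge\mu_j\ge\mu'_{j+t},\qquad 1\le j\le n.
\end{equation}
If $K'=K\cup\{\sigma\}$ for a single cell $\sigma$, then
\begin{equation}\label{eq:border}
 A'=\begin{pmatrix}A&u\\u^*&0\end{pmatrix},\qquad \|u\|^2=\deg\sigma .
\end{equation}
When $K$ has type $(a,b)$, we have $\deg\sigma\le ap$.

\begin{example}[Failure in general]\label{ex:simplex}
Let $K'$ be the boundary of a $(k+2)$-simplex, and let $K$ be $K'$ with one cell removed. With coherent orientations, both matrices $\partial^*\partial$ have the form $(p+1)I-\mathbf 1\mathbf 1^*$, of sizes $p+1$ and $p$. The spectrum of $\Delta_k^{K'}$ consists of $p$ copies of $p+1$. That of $\Delta_k^K$ consists of $p-1$ copies of $p+1$ and one copy of $1$. One eigenvalue thus moves by $p$, which exceeds $2\sqrt p$ when $k\ge3$.
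\end{example}

\subsection{Restated objective}

We define the \emph{drift} of the $j$-th eigenvalue by
\[
 \delta_j=\max\bigl\{\lambda_j^{K'}-\lambda_j^K,\ \lambda_j^K-\lambda_{j+t}^{K'}\bigr\},\qquad 1\le j\le n.
\]
By \eqref{eq:interlace}, this bounds the displacement whether the spectra of $\Delta_k^K$ and $\Delta_k^{K'}$ are matched from the top or, as in \cite{ADA}, from the bottom. The restriction to $j\le n$ is needed, because the first cell inserted into a complex creates the eigenvalue $p$. Our objective is to find the largest possible drift. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$p=k+2$&Number of vertices of a cell; equals $\|\partial\sigma\|_2^2$.\\
$n$, $t$&Numbers of old and of inserted cells.\\
$A$, $A'$&The matrices $\partial^*\partial-pI$ of $K$ and $K'$.\\
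$\mu_j$, $\mu'_j$&Their eigenvalues, in non-increasing order.\\
$u$&Border of $A'$ after one insertion.\\
$\delta_j$&Drift of the $j$-th eigenvalue.\\
$t_h$&The number $\binom p1+\dots+\binom ph$, for $1\le h\le p$.\\
\hline\hline
\end{tabular}
\end{table}

\section{Square-root bounds for eigenvalue drift}\label{sec:main}

\subsection{Main theorems}

\begin{theorem}[One insertion]\label{thm:one}
There is an absolute constant $C$ with the following property. Let $K$ be thin, and let $K'=K\cup\{\sigma\}$ be any complex obtained by inserting one cell. Then, for $1\le j\le n$,
\[
 \delta_j\le2\|\partial\sigma\|_2\qquad\text{and}\qquad \delta_j\le\sqrt2\,\|\partial\sigma\|_2+C.
\]
For every $k$, some such pair has $\lambda_1^{K'}-\lambda_1^K>\sqrt2\,\|\partial\sigma\|_2-\frac12$.
\end{theorem}

The enlarged complex need not be thin. The first inequality is the one proposed in \cite{ADA}. The rest of the theorem shows that $\sqrt2$ is the optimal leading constant. Bounded branching changes only the constant in the first inequality, when the spectra are matched from the top.

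\begin{theorem}[Bounded branching]\label{thm:type}
If $K$ has type $(a,b)$ and $K'=K\cup\{\sigma\}$, then
\[
 0\le\lambda_j^{K'}-\lambda_j^K\le\sqrt{ab+a-b}\;\|\partial\sigma\|_2,\qquad 1\le j\le n.
\]
If one of $a,b$ equals $2$ and the other is unrestricted, the supremum of $\lambda_j^{K'}-\lambda_j^K$ is Weyl's bound $\|\partial\sigma\|_2^2$.
\end{theorem}

For a batch of insertions, the relevant parameter is the radius of a Hamming ball with about $t$ points.

\begin{theorem}[Batch insertion]\label{thm:batch}
Let $1\le t<2^p$, and let $h$ be the least positive integer with $t\le t_h$. If $K'$ is thin and has at most $t$ more cells than its subcomplex $K$, then
\[
 \delta_j\le24\sqrt{hp},\qquad 1\le j\le n.
\]
For all $k$ and $t$, some such pair has $\lambda_1^{K'}-\lambda_1^K\ge\frac13\sqrt{hp}$.
\end{theorem}

Since $t_h\ge2^h-1$, we have $h\le\lceil\log_2(t+1)\rceil$. If $t$ is bounded by a fixed power of $p$, then $h$ is bounded, and the whole batch has the same worst-case order as one insertion. For $t\ge2^p$, the trivial bound $2p$ already has the right order.

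\subsection{Theoretical guarantees for one insertion}\label{ss:one}

Three lemmas treat an eigenvalue of $A$ moving above zero, below zero, and across zero. Apart from Lemma~\ref{lem:gap}(ii), all lemmas in this paper hold for arbitrary signings of the dual graph. They may therefore be applied to $-A$ and $-A'$.

\begin{lemma}[Border estimate]\label{lem:border}
In the setting of \eqref{eq:border}, we have $\mu'_j(\mu'_j-\mu_j)\le\deg\sigma$ for $1\le j\le n$.
\end{lemma}

This is a standard kind of estimate for bordered matrices; compare \cite{LiLi}. It is informative only when $\mu'_j>0$.

\begin{proof}
Let $e_\sigma$ be the basis vector of $\sigma$. The span of $e_\sigma$ and the eigenvectors of $A$ for $\mu_j,\dots,\mu_n$ has codimension $j-1$. On this span, the Rayleigh quotient of $A'$ is at most the larger eigenvalue of
\[
 \begin{pmatrix}\mu_j&\|u\|\\ \|u\|&0\end{pmatrix},
\]
which is the larger root of $z(z-\mu_j)=\deg\sigma$. By the Courant--Fischer theorem, $\mu'_j$ is at most this root. Also $\mu'_j\ge\mu_j$, and $\mu_j$ lies between the two roots. So $\mu_j'$ lies between them too, which is the claim.
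\end{proof}

\begin{lemma}[Commutator gap estimate]\label{lem:gap}
Let $x<0$ be an eigenvalue of $A$, let $\gamma\ge0$, and suppose that $A$ has no eigenvalue in $(x,x+\gamma)$.
\begin{enumerate}
\item[(i)] If $K$ is thin, then $|x|\gamma\le2p$.
\item[(ii)] If $K$ has type $(a,b)$ and $A=\partial^*\partial-pI$, then $|x|\gamma\le b(a-1)p$.
\end{enumerate}
\end{lemma}

By interlacing, an eigenvalue moves only within a gap of the old spectrum. This lemma shows that gaps far below zero are short.

\begin{proof}
Let $f$ be a unit eigenvector for $x$, and let $Q_v$ be the coordinate projection onto the cells containing the vertex $v$. Cells have $p$ vertices and adjacent cells share $p-1$, so
\[
 \sum_vQ_v=pI,\qquad \sum_vQ_vAQ_v=(p-1)A.
\]
Consequently,
\[
 \sum_v\langle Q_vf,(A-x)Q_vf\rangle=(p-1)x-px=|x|.
\]
The gap hypothesis says that $\gamma(A-x)\preceq(A-x)^2$. Since $(A-x)Q_vf=[A,Q_v]f$, we obtain
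\begin{equation}\label{eq:W}
 |x|\gamma\le W:=\sum_v\|[A,Q_v]f\|^2 .
\end{equation}
The $(\rho,\rho')$ entry of $[A,Q_v]$ is $A_{\rho\rho'}(\mathbf 1_{v\in\rho'}-\mathbf 1_{v\in\rho})$. It is nonzero exactly on the edges whose label contains $v$.

(i) By \eqref{eq:thin}, each row of $[A,Q_v]$ has at most one nonzero entry. Each label has two elements, so $W=2\sum_\rho\deg(\rho)f(\rho)^2\le2p$.

(ii) For a $k$-simplex $\tau$, let $I_\tau$ project onto the cells containing $\tau$, and put $A_\tau=I_\tau AI_\tau$. For a set $\eta$ of $p+1$ vertices, define $A_\eta$ in the same way from the cells contained in $\eta$. The entry of $[A,Q_v]f$ at $\rho$ equals $-(A_{\rho-v}f)(\rho)$ if $v\in\rho$, and $(A_{\rho+v}f)(\rho)$ otherwise. Hence
\[
 W=\sum_\tau\|A_\tau f\|^2+\sum_\eta\|A_\eta f\|^2 .
\]
The matrix $A_\tau+I_\tau$ is the outer product of row $\tau$ of $\partial$ with itself, so its eigenvalues lie in $[0,a]$. This gives $A_\tau^2\preceq(a-2)A_\tau+(a-1)I_\tau$. As $\sum_\tau A_\tau=A$ and $\sum_\tau I_\tau=pI$, the first sum is at most
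\[
 (a-2)x+(a-1)p\le(a-1)p.
\]
Each row of $A_\eta$ has at most $b-1$ nonzero entries, and each edge occurs in exactly one $A_\eta$. By Cauchy--Schwarz, the second sum is at most
\[
 (b-1)\sum_\rho\deg(\rho)f(\rho)^2\le(b-1)(a-1)p.
\]
Adding the two bounds and using \eqref{eq:W} proves (ii).
\end{proof}

\begin{lemma}[Approximate reflection symmetry]\label{lem:sym}
If $K$ is thin and $K'=K\cup\{\sigma\}$, then for all $s\ge0$,
\[
 \bigl|\tr\sin(sA')-\tr\sin(sA)\bigr|\le4ps^3\bigl(1+\sqrt{2p}\,s\bigr).
\]
\end{lemma}

If the dual graph of $K'$ were bipartite, both spectra would be symmetric and both traces would vanish. No eigenvalue could then cross zero. The lemma is an approximate form of this symmetry, with error $O(p^{-1/2})$ when $s$ is of order $p^{-1/2}$. It is the step that lowers the constant from $2$ to $\sqrt2$.

\begin{proof}
For $0\le\theta\le1$, let $H=H_\theta$ be the matrix \eqref{eq:border} with $u$ replaced by $\theta u$. We extend $u$ by zero at $\sigma$ and work over $\mathbb C$. Give each cell the \emph{level} $\ell(\rho)=|\rho\setminus\sigma|$, and let $N$ be the diagonal matrix of levels. Write
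\[
 H=R+R^*+Z,
\]
where $R$ raises the level by one and $Z$ preserves it.

\emph{Step 1: counting edges.} A move from $\rho$ to $\rho-v+w$ changes the level by $\mathbf 1_{v\in\sigma}-\mathbf 1_{w\in\sigma}$. Every cell has at most $2p$ neighbors one level higher.

A cell of level $\ell$ has at most $\ell$ neighbors one level lower. For $\ell=1$, the only such neighbor is $\sigma$. For $\ell\ge2$, the edges belong to the dual graph of $K$ and their labels meet $\rho\setminus\sigma$, so \eqref{eq:thin} applies.

A cell of level $\ell$ has at most $2\ell$ neighbors on its own level. These edges also belong to the dual graph of $K$, and their labels meet the $2\ell$-element set $\rho\triangle\sigma$.

Cauchy--Schwarz over the edges now gives, for all vectors $\phi,\psi$,
\begin{equation}\label{eq:forms}
 |\langle\psi,R\psi\rangle|\le\sqrt{2p}\,\|N^{1/2}\psi\|\,\|\psi\|,\qquad
 |\langle\phi,Z\psi\rangle|\le2\|N^{1/2}\phi\|\,\|N^{1/2}\psi\|.
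\end{equation}

\emph{Step 2: propagation.} Put $\nu(s)=\|N^{1/2}e^{isH}\psi\|^2$. Since $[N,H]=R-R^*$, the first inequality in \eqref{eq:forms} gives $|\nu'|\le2\sqrt{2p\nu}\,\|\psi\|$. Integrating, we get for all real $s$
\begin{equation}\label{eq:prop}
 \|N^{1/2}e^{isH}\psi\|\le\|N^{1/2}\psi\|+\sqrt{2p}\,|s|\,\|\psi\|.
\end{equation}

\emph{Step 3: reflection.} Let $J=(-1)^N$. Then $Je_\sigma=e_\sigma$, $Ju=-u$ and $H+JHJ=2Z$. In particular, $\langle u,e^{isH}e_\sigma\rangle=-\langle u,e^{isJHJ}e_\sigma\rangle$, so
\[
 2\langle u,\cos(sH)e_\sigma\rangle=-\bigl\langle u,(e^{isJHJ}-e^{-isH})e_\sigma\bigr\rangle .
\]
Duhamel's formula reads
\[
 e^{isJHJ}-e^{-isH}=2i\int_0^se^{-i(s-s')H}\,ZJ\,e^{is'H}J\,ds'.
\]
We have $Ne_\sigma=0$, $Nu=u$ and $\|u\|\le\sqrt{2p}$. Also, $J$ is unitary and commutes with $N$. Therefore \eqref{eq:forms} and \eqref{eq:prop} yield
\[
 |\langle u,\cos(sH)e_\sigma\rangle|
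 \le\int_0^s2\|u\|\bigl(1+\sqrt{2p}\,s\bigr)\sqrt{2p}\,s'\,ds'
 \le2ps^2\bigl(1+\sqrt{2p}\,s\bigr).
\]
Finally,
\[
 \frac{d}{d\theta}\tr\sin(sH_\theta)=2s\,\langle u,\cos(sH_\theta)e_\sigma\rangle .
\]
Since $H_0=A\oplus0$ and $H_1=A'$, integration over $\theta\in[0,1]$ proves the lemma.
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:one}.}
\begin{proof}
Put $x=\mu_j$, $y=\mu'_j$ and $\delta=y-x$. It suffices to bound $\delta$, because the same argument for $-A$ and $-A'$ bounds $\mu_j-\mu'_{j+1}$.

By \eqref{eq:interlace}, $A$ has no eigenvalue in $(x,y)$. Write $x_-=\max\{-x,0\}$ and $y_+=\max\{y,0\}$. Lemmas~\ref{lem:border} and~\ref{lem:gap}(i) give
\begin{equation}\label{eq:two}
 y_+\delta\le2p,\qquad x_-\delta\le2p.
\end{equation}
Since $\delta\le x_-+y_+$, we get $\delta^2\le4p$. This is the first bound.

If $x\ge0$ or $y\le0$, then \eqref{eq:two} gives $\delta^2\le2p$. For the second bound we may therefore assume that $x<0<y$ and $\delta\ge\sqrt p$.

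Fix a smooth, odd, non-decreasing function $F$ that is concave on $[0,\infty)$ and equals $1$ on $[\frac12,\infty)$. Then $F(z)\ge z$ on $[0,1]$. Since $F'$ is smooth, even and compactly supported, Fourier inversion gives a rapidly decreasing function $G$ with
\[
 F(z)=\int_0^\infty G(\xi)\,\frac{\sin(\xi z)}{\xi}\,d\xi .
\]
Lemma~\ref{lem:sym} with $s=\xi/\sqrt p$ shows that
\[
 D:=\tr F(A'/\sqrt p)-\tr F(A/\sqrt p)\le\frac C{\sqrt p},\qquad
 C:=4\int_0^\infty|G(\xi)|\,\xi^2(1+\sqrt2\,\xi)\,d\xi .
\]
On the other hand, $\mu'_i\ge\mu_i$ for all $i\le n$, and $F(\mu'_{n+1}/\sqrt p)\ge-1$. Hence
\[
 D\ge F(y/\sqrt p)+F(|x|/\sqrt p)-1 .
\]
The larger of $y,|x|$ is at least $\delta/2\ge\sqrt p/2$, so its term equals $1$. The smaller is at most $\delta/2\le\sqrt p$. Thus $D\ge\min\{y,|x|\}/\sqrt p$, and so $\min\{y,|x|\}\le C$. Now \eqref{eq:two} gives
\[
 (\delta-C)\delta\le\max\{y,|x|\}\,\delta\le2p,
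\]
whence $\delta\le\sqrt{2p}+C$.

For sharpness we use a family of examples indexed by $a\ge2$. Start from the boundary of $\sigma$. Attach $a$ cells to each of its $p$ faces of dimension $k$, using a new vertex for every cell. The resulting complex $K$ has type $(a,2)$, and its dual graph consists of $p$ disjoint cliques of size $a$. Orient each cell to induce the same orientation as $\sigma$ on their common face. All nonzero entries of $A'$ are then $1$. We have $\mu_1=a-1$. The Perron vector of $A'$ is constant on the old cells, so $\mu'_1(\mu'_1-a+1)=ap$. Thus $\delta=\mu_1'-\mu_1$ satisfies
\begin{equation}\label{eq:book}
 \delta(\delta+a-1)=ap .
\end{equation}
For $a=2$ the complex $K$ is thin, and $\delta=\sqrt{2p+1/4}-1/2$.
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:type}.}
\begin{proof}
With the notation of the previous proof, Lemmas~\ref{lem:border} and~\ref{lem:gap}(ii) give $y_+\delta\le ap$ and $x_-\delta\le b(a-1)p$. Adding them yields $\delta^2\le(ab+a-b)p$.

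An insertion adds a matrix of norm $p$ to $\partial\partial^*$, so Weyl's inequality always gives $\delta\le p$. Example~\ref{ex:simplex} has type $(2,p)$ and attains this value. The complexes behind \eqref{eq:book} have type $(a,2)$, and their value of $\delta$ tends to $p$ as $a\to\infty$.
\end{proof}

\subsection{Theoretical guarantees for a batch}\label{ss:batch}

By \eqref{eq:interlace}, a large drift under $t$ insertions requires a long interval containing fewer than $t$ eigenvalues of $A'$. We exclude such intervals by cutting one eigenvector into many orthogonal pieces.

In the next two lemmas, $A$ is any signing of the dual graph of a thin complex. For a set $S$ of vertices, the \emph{pattern} of a cell $\rho$ is $\rho\cap S$. An \emph{$S$-edge} is an edge whose label meets $S$, that is, an edge whose ends have different patterns. Let $A_S$ be the part of $A$ supported on the $S$-edges. For a family $\Omega$ of patterns, let $\Pi_\Omega$ project onto the cells with pattern in $\Omega$.

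\begin{lemma}[Entropy bound for few patterns]\label{lem:entropy}
If $1\le h\le p$ and $|\Omega|\le t_h$, then $\|A_S\Pi_\Omega\|\le11\sqrt{hp}$.
\end{lemma}

The bound depends only on the number of patterns, however many cells share each one. This makes Theorem~\ref{thm:batch} independent of the size of the complex.

\begin{proof}
We first prove that every nonempty family $\Lambda$ of patterns and every $\beta\ge1$ satisfy
\begin{equation}\label{eq:FK}
 \|\Pi_\Lambda A_S\Pi_\Lambda\|\le\frac{2p}\beta+\frac{\beta\log|\Lambda|}{\log(1+\beta)} .
\end{equation}
Let $f=\Pi_\Lambda f$ be a real unit vector, and let $X$ be a random cell with distribution $f^2$. The function
\[
 \varphi(\alpha,\alpha')=(\alpha+\alpha')\log(\alpha+\alpha')-\alpha\log\alpha-\alpha'\log\alpha'
\]
is nonnegative, concave and homogeneous of degree one on $[0,\infty)^2$. In particular, it is superadditive.

List $S$ as $v_1,v_2,\dots$ and put $S_i=\{v_1,\dots,v_{i-1}\}$. By the chain rule, the entropy of $X\cap S$ equals
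\[
 \sum_i\sum_{\omega\subseteq S_i}
 \varphi\bigl(\Pr[X\cap S_i=\omega,\ v_i\in X],\ \Pr[X\cap S_i=\omega,\ v_i\notin X]\bigr).
\]
This entropy is at most $\log|\Lambda|$. Assign each $S$-edge to the pair $(i,\omega)$, where $v_i$ is the first vertex of $S$ in its label and $\omega$ is the common intersection of its ends with $S_i$. By \eqref{eq:thin}, the edges assigned to $(i,\omega)$ form a matching. Each has one end in each of the two events displayed above. Superadditivity and nonnegativity therefore give
\begin{equation}\label{eq:ent}
 \sum_{S\text{-edges }\rho\rho'}\varphi\bigl(f(\rho)^2,f(\rho')^2\bigr)\le\log|\Lambda| .
\end{equation}

Next, all $\alpha\ge\kappa\ge0$ satisfy
\begin{equation}\label{eq:point}
 2\alpha\kappa\le\frac{2\alpha^2}\beta+\frac{\beta}{\log(1+\beta)}\,\varphi(\alpha^2,\kappa^2).
\end{equation}
This is clear if $\kappa\le\alpha/\beta$. Otherwise $z=\alpha/\kappa$ lies in $[1,\beta]$, and
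\[
 \kappa^{-2}\varphi(\alpha^2,\kappa^2)=\log(1+z^2)+z^2\log(1+z^{-2})\ge\log(2+2z^2)\ge2\log(1+z).
\]
Then \eqref{eq:point} follows because $z/\log(1+z)$ is increasing. Apply \eqref{eq:point} to the values of $|f|$ at the ends of each $S$-edge, and sum. The left side bounds $|\langle f,A_Sf\rangle|$. Using \eqref{eq:ent} and the degree bound $p$ on the right side proves \eqref{eq:FK}.

Now assume $\Omega\ne\emptyset$. Let $\Lambda$ consist of $\Omega$ and the patterns of all cells having at least two $S$-edges to cells with patterns in $\Omega$. Suppose $\rho$ has two such edges, leading to patterns $\omega_1$ and $\omega_2$. By \eqref{eq:thin}, we can write $\omega_i=(\rho\cap S)\triangle E_i$, where $E_1,E_2$ are disjoint sets of size one or two. So $\omega_1\triangle\omega_2=E_1\cup E_2$ is nonempty, and the pair $\{\omega_1,\omega_2\}$ leaves at most six possibilities for $\rho\cap S$. Hence
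\[
 |\Lambda|\le t_h+6\binom{t_h}2\le3t_h^2 .
\]
Take $\beta=\sqrt{p/h}$. Then $t_h\le(ep/h)^h\le(1+\beta)^{3h}$ and $3\le(1+\beta)^2$, so $\log|\Lambda|\le8h\log(1+\beta)$. By \eqref{eq:FK},
\[
 \|\Pi_\Lambda A_S\Pi_\Omega\|\le10\sqrt{hp}.
\]
The remaining matrix $(I-\Pi_\Lambda)A_S\Pi_\Omega$ has at most one nonzero entry in each row and at most $p$ in each column. Its norm is at most $\sqrt p$, and the lemma follows.
\end{proof}

\begin{lemma}[Long intervals contain many eigenvalues]\label{lem:many}
Let $x<y$ be eigenvalues of $A$, and let $1\le h\le p$. If $(x,y)$ contains at most $t_h$ eigenvalues, counted with multiplicity, then $y-x\le24\sqrt{hp}$.
\end{lemma}

We split an eigenvector for $y$ according to patterns, choosing $S$ so that the pieces are approximate eigenvectors for the midpoint of the interval. Lemma~\ref{lem:entropy} prevents a few pieces from carrying most of the mass.

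\begin{proof}
Put $c=(x+y)/2$ and $g=(y-x)/2$. Replacing $A$ by $-A$ if necessary, assume $c\ge0$. Then $q=g/y$ lies in $(0,1]$. Let $f$ be a unit eigenvector for $y$, so that $qAf=gf$.

Put each vertex into $S$ independently with probability $1-\sqrt{1-q}$. Each edge is then an $S$-edge with probability $q$. By \eqref{eq:thin}, these events are independent for the edges at any one cell. Therefore
\[
 \mathbb E\,\|A_Sf-gf\|^2=q(1-q)\sum_\rho\deg(\rho)f(\rho)^2\le p/4 .
\]
Fix $S$ such that $\varepsilon=A_Sf-gf$ has norm at most $\sqrt p/2$.

For each pattern $\omega$, put $f_\omega=\Pi_{\{\omega\}}f$. The matrix $A-A_S$ commutes with $\Pi_{\{\omega\}}$, and $(A-A_S-c)f=-\varepsilon$. Hence
\[
 (A-c)f_\omega=-\Pi_{\{\omega\}}\varepsilon+A_Sf_\omega,
\]
and the two terms on the right have disjoint supports. By \eqref{eq:thin}, the $S$-edges at a cell lead to distinct patterns. So each entry of $A_Sf_\omega$ involves at most one value of $f$, and $\sum_\omega\|A_Sf_\omega\|^2\le p$. It follows that
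\[
 \sum_\omega\|(A-c)f_\omega\|^2\le\tfrac54p .
\]
Let $P$ be the spectral projection of $A$ for $(x,y)$. Since $(A-c)^2\succeq g^2(I-P)$, we obtain
\begin{equation}\label{eq:mass}
 g^2\le\tfrac54p+g^2\sum_\omega\|Pf_\omega\|^2 .
\end{equation}

The nonzero vectors $f_\omega$ are orthogonal. So the ratios $\|Pf_\omega\|^2/\|f_\omega\|^2$ lie in $[0,1]$ and sum to at most $\tr P\le t_h$. Let $\Omega$ consist of the $t_h$ patterns with largest $\|f_\omega\|$, or of all patterns if there are fewer. Then $\sum_\omega\|Pf_\omega\|^2\le\|\Pi_\Omega f\|^2$. By Lemma~\ref{lem:entropy},
\[
 g\,\|\Pi_\Omega f\|\le\|\Pi_\Omega A_Sf\|+\|\varepsilon\|\le\tfrac{23}2\sqrt{hp}.
\]
Substituting in \eqref{eq:mass} gives $g^2\le(\frac54+\frac{529}4)hp<144\,hp$.
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:batch}.}
\begin{proof}
Suppose $t'\le t$ cells are inserted. By \eqref{eq:interlace}, $\delta_j\le\mu'_j-\mu'_{j+t'}$. Fewer than $t$ eigenvalues of $A'$ lie strictly between these two, so Lemma~\ref{lem:many} applied to $A'$ gives the upper bound.

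For the lower bound, consider the boundary of the cross-polytope in $\mathbb R^p$. Its cells correspond to the subsets of $\{1,\dots,p\}$, and its dual graph is the $p$-cube, so it is thin. If the vertices of each cell are ordered by coordinate, all signs are positive.

If $h=1$, let $K$ be generated by the cells indexed by singletons, and insert the cell indexed by $\emptyset$. The dual graph changes from $p$ isolated points to a star, so $\mu_1=0$ and $\mu'_1=\sqrt p$.

If $h\ge2$, let $K$ be generated by the cell indexed by $\emptyset$, and $K'$ by the cells indexed by sets of size at most $h-1$. This inserts $t_{h-1}<t$ cells, and $\mu_1=0$. Put $i=\lceil(h-1)/2\rceil$. The sets of sizes $i-1$ and $i$ induce a biregular bipartite graph with degrees $p-i+1$ and $i$. Hence
\[
 \mu'_1\ge\sqrt{i(p-i+1)}\ge\tfrac12\sqrt{(h-1)p}\ge\tfrac13\sqrt{hp}.\qedhere
\]
\end{proof}

\subsection{Sample computation}

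The extremal examples can be evaluated by hand. When $p=d(d+1)/2$, equation \eqref{eq:book} with $a=2$ gives a shift of exactly $d$. Table~\ref{tab:values} compares this thin example with Example~\ref{ex:simplex}. The thin example stays within $1/2$ of $\sqrt2\,\|\partial\sigma\|_2$, while the simplex boundary attains Weyl's bound.

\begin{table}[ht]
\centering
\caption{Eigenvalue shifts after one insertion}\label{tab:values}
\begin{tabular}{rcccc}
\hline\hline
$k$&Thin example&$\sqrt2\,\|\partial\sigma\|_2$&$2\|\partial\sigma\|_2$&Simplex boundary\\\hline
1&2&2.45&3.46&3\\
8&4&4.47&6.32&10\\
34&8&8.49&12.00&36\\
134&16&16.49&23.32&136\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Discussions}

The rescaled eigenvalues $\lambda_j^K/p$ of a thin complex lie in $[0,2]$. By Theorem~\ref{thm:one}, an insertion changes any $1$-Lipschitz function of one of them by at most $2/\sqrt p$, whereas Weyl's inequality gives only $1$. The gain begins at $k=3$ and grows with the dimension. The constants $C$ and $24$ have not been optimized, and the bounds containing them are informative only in high dimension.

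The theorems concern the single-scale operator of \cite{ADA}. They do not extend to the persistent up-Laplacian of a pair $K\subsetneq L$, in which $\partial$ is restricted to the chains of $L$ with boundary in $K$. To see this, let $K$ be the boundary of the cross-polytope in $\mathbb R^{p-1}$, and let $L$ be the cone over $K$, which is thin. The admissible chains are the multiples of the fundamental chain of $L$. This chain has the same norm as its boundary, so the only positive eigenvalue is $1$. Add the boundary of a disjoint cell to both complexes, and then insert that cell into $L$. The largest eigenvalue moves from $1$ to $p$.

\section{Conclusion}\label{sec:concl}

The bound $2\|\partial\sigma\|_2$ fails for general complexes, but it holds for every existing eigenvalue when the dual graph is triangle-free. On that class, the worst effect of one insertion is $\sqrt2\,\|\partial\sigma\|_2+O(1)$. The worst effect of a batch that stays in the class has the order attained by a Hamming ball.

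Three questions remain open. We do not know whether $C$ can be taken to be $0$ in Theorem~\ref{thm:one}. If the enlarged complex is also required to be thin, the star example and Theorem~\ref{thm:one} place the optimal leading constant in $[1,\sqrt2]$, and we have not determined it. Finally, \eqref{eq:book} shows that the factor $\sqrt a$ in Theorem~\ref{thm:type} is needed as $k\to\infty$, but the optimal dependence on $b$ is unknown.

\end{document}
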